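\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\maxn}{\mathrm{Max}^{n}}
\newcommand{\umaxn}{\mathrm{UBFM}^{n}}
\newcommand{\descn}{\mathrm{descent}^{n}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\pl}{\mathrm{j}}
\newcommand{\lists}{\mathcal{L}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\fb}{f_{\mathrm{b}}}
\newcommand{\ft}{f_{\mathrm{t}}}

\begin{document}
\title{A Dichotomy for Exact Resolution in\\ Unbounded Best-First Game Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
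\maketitle

\begin{abstract}
In this article, we ask whether a game search can mark a state as resolved
as soon as the explored graph determines its $\maxn$ value. We answer
this question for perfect information games on finite acyclic graphs,
for every fixed profile of strict preferences over a finite set of outcomes.
Either propagating sets of possible outcomes detects exactly the determined
states, in linear time, or detecting them is coNP-complete. When unexplored
states may have any outcome, a polynomial time test on the preferences
separates the two cases, and the problem is hard whenever three players
have three different favourite outcomes. The dichotomy also holds when
unexplored states carry lists of possible outcomes. If all lists are
allowed and the profile has no clones, the easy case is exactly that
of single-dipped preferences.
\end{abstract}

\section{Introduction}

Unbounded Best-First Minimax~\cite{korf1996} and Descent~\cite{cs2020}
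grow a partial game graph along the most promising lines of play. With
the \emph{completion} technique, they mark certain states as resolved
and stop exploring them. Cohen-Solal~\cite{cs2021} extended both algorithms
to the multiplayer $\maxn$ framework~\cite{luckhardt1986}, under the
names $\umaxn$ and $\descn$. He proved that, on a finite acyclic graph
and with a tie-breaking terminal evaluation, the root is eventually marked
and its value is then correct. The two-player proof has since been extended
to arbitrary exploration orders~\cite{cs2026a}, and a version of $\umaxn$
has performed well in experiments~\cite{cs2026b}. However, the mark may
come long after the explored graph has fixed the value. It is therefore
natural to ask whether resolution can be made \emph{exact}, so that a
state is marked if and only if no further exploration can change its
value. This is easy on trees and in two-player zero-sum games. To our
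knowledge, the question has not been studied when transpositions and
general preferences are both present, as they are in~\cite{cs2021}.

We answer it for every fixed profile of strict preferences over finitely
many outcomes. Either the simple rule that propagates sets of possible
outcomes is already exact, or exact resolution is coNP-complete
(Section~\ref{sec:dichotomy}). This holds for every fixed family of lists
restricting the values of unexplored states. We then describe the boundary
(Section~\ref{sec:preferences}). Without such restrictions, it can be
recognized in polynomial time. The hard side includes all profiles in
which each outcome has at most one winner and three players can win,
whatever the tie-breaking, and also a two-player profile with four outcomes.
With arbitrary lists, a profile without clones is on the easy side exactly
when it is single-dipped. Finally, we return to search, without lists
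(Section~\ref{sec:search}). On the easy side, we obtain versions of
$\umaxn$ and $\descn$ that stop at the first expansion that determines
the root. On the hard side, unless $\mathrm{P}=\mathrm{NP}$, no deterministic
solver runs in time polynomial in the size of the shallowest full-width
search graph that determines the root.

Earlier work on game search gives sufficient conditions for ignoring
a state: pruning rules for $\maxn$ trees~\cite{korf1991,sturtevant2003},
solver rules for multiplayer Monte Carlo search~\cite{nijssen2013},
and score bounds for two players~\cite{cazenave2010}. Propagating sets
is not new either. Soft-$\maxn$~\cite{sturtevant2006} does so to represent
unknown tie-breaking. For Boolean circuits, it is ternary simulation,
whose failures are called hazards and do not occur in monotone
circuits~\cite{ikenmeyer2019}. The closest classifications concern
satisfiability and equivalence of circuits over finite algebras from
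congruence modular varieties~\cite{idziak2018}, and recently satisfiability
with lists~\cite{idziak2026}. They do not settle our problem, which is
to decide whether one circuit is constant. Equivalence of two circuits
is already coNP-complete for two-player win/loss games, where resolution
is easy. Moreover, our algebras lie outside these varieties as soon as
all players agree on some pair of outcomes. Our use of two-valued unary
maps is inspired by the minimal sets of Hobby and McKenzie~\cite{hobby1988},
but the only external result that our proofs need is the NP-completeness
of monotone satisfiability~\cite{gold1978}.

\section{Exact Resolution in Perfect Multiplayer Games\label{sec:dichotomy}}

We first define determined states and the rule that propagates sets.
We then introduce an obstruction, called a conflict. We prove that the
rule is exact in the absence of conflicts, and that any conflict makes
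resolution hard.

\subsection{Definitions}

\begin{defn}
A \emph{profile} is a finite set $O$ of at least two \emph{outcomes},
together with strict linear orders $<_{1},\ldots,<_{n}$ on $O$. Player
$i$ prefers $y$ to $x$ if $x<_{i}y$.
\begin{itemize}
\item $x\vee_{i}y$ is the maximum of $x$ and $y$ for $<_{i}$, and
$\bigvee^{i}$ is the maximum of a finite family.
\item The \emph{favourite} $t_{i}$ of player $i$ is the maximum of $O$
for $<_{i}$.
\item $y$ \emph{dominates} $x$ if $x<_{i}y$ for all $i$. A pair of distinct
outcomes is \emph{contested} if neither dominates the other.
\end{itemize}
\end{defn}

In~\cite{cs2021}, the outcome of a terminal state $s$ is the pair
$(\fb(s),\ft(s))$, where $\fb(s)\in\{-1,0,1\}^{n}$ gives the gains and
$\ft(s)\in\mathbb{R}^{n}$ is the terminal evaluation. Player $i$ compares
the pairs $(\fb(s)_{i},\ft(s)_{i})$ lexicographically. The evaluation
$\ft$ is called tie-breaking precisely when no player is indifferent
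between two distinct outcomes. We then have a profile, and every profile
can be obtained in this way.

\begin{defn}
A \emph{partial game graph} is a finite directed acyclic graph in which
each state $s$ is of one of three kinds:
\begin{itemize}
\item \emph{expanded}, with a player $\pl(s)$ and a nonempty set of children
$\act(s)$;
\item \emph{terminal}, with an outcome and no children;
\item \emph{open}, with a nonempty \emph{list} $L(s)\subseteq O$ and no
children.
\end{itemize}
A \emph{scenario} $\alpha$ assigns an outcome $\alpha(s)\in L(s)$ to
each open state. The value $M_{\alpha}(s)$ is the outcome of $s$ if
$s$ is terminal, is $\alpha(s)$ if $s$ is open, and is
$\bigvee_{s'\in\act(s)}^{\pl(s)}M_{\alpha}(s')$ if $s$ is expanded.
The state $s$ is \emph{determined} if $M_{\alpha}(s)$ does not depend
on $\alpha$.
\end{defn}

A \emph{game} is such a graph without open states, and its values $M(s)$
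are the $\maxn$ values. The list of an open state records what is known
in advance about its value. If nothing is known, it is $O$. Any game
that extends the graph and respects the lists yields a scenario. Conversely,
any scenario is realized by giving each open state one terminal child.
The determined states are thus exactly those that can soundly be marked
as resolved.

\begin{defn}
Fix a profile and a family $\lists$ of lists. An \emph{$\lists$-graph}
is a partial game graph whose lists belong to $\lists$. The problem
$\Res(\lists)$ is to decide, given an $\lists$-graph and one of its
states, whether this state is determined.
\end{defn}

This problem is in coNP, since two scenarios certify a negative answer.
We often write graphs as expressions. Operations $\vee_{i}$ are expanded
states, constants are terminal states, and variables are open states.
A repeated variable is a transposition.

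\begin{example}
\label{exa:three}Let $a,b,c$ be the victories of players $1,2,3$, with
\[
c<_{1}b<_{1}a,\qquad c<_{2}a<_{2}b,\qquad a<_{3}b<_{3}c.
\]
Consider the state $s=(x\vee_{1}b)\vee_{2}(x\vee_{3}b)$, where $x$ has
list $O$. If $x\neq a$, the first move of player $2$ has value $b$.
If $x\neq c$, the second one does. Hence $s$ is determined and is won
by player $2$, although neither child is determined.
\end{example}

\subsection{The Set Rule}

The \emph{set rule} associates a set $P(s)\subseteq O$ with each state.
For a terminal state, it is the singleton of its outcome. For an open
state, it is $L(s)$. For an expanded state of player $i$ with children
$s_{1},\ldots,s_{k}$,
\begin{equation}
\begin{split}
P(s) & =\left\{ x_{1}\vee_{i}\cdots\vee_{i}x_{k}\mid x_{1}\in P(s_{1}),\ldots,x_{k}\in P(s_{k})\right\} \\
 & =\left\{ x\in P(s_{1})\cup\cdots\cup P(s_{k})\mid x\geq_{i}\mu\right\} ,
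\end{split}
\label{eq:rule}
\end{equation}
where $\mu=\max_{l}\min P(s_{l})$, both extrema being taken for $<_{i}$.
The rule \emph{marks} $s$ if $|P(s)|=1$. It is \emph{exact} on a graph
if it marks precisely the determined states. For a fixed profile, it
runs in linear time.

The \emph{unfolding} of $s$ is the tree of the paths starting from $s$.
An open state may have several \emph{occurrences} in this tree.

\begin{lem}
\label{lem:unfold}$P(s)$ is the set of values of the unfolding of $s$
when every occurrence of an open state independently receives an outcome
of its list. Consequently, every marked state is determined, and the
set rule is exact on trees.
\end{lem}

\begin{proof}
By induction, using the first line of~(\ref{eq:rule}). A scenario is
an assignment that is constant on the occurrences of each open state.
\end{proof}

\begin{rem}
The multiplayer rules of~\cite{cs2021} mark a state only if all its
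children are resolved or if a resolved child has the best possible outcome
for the player to move. They therefore leave the state $0\vee_{1}(0\vee_{2}x)$
of a zero-sum game unresolved, whereas the set rule marks it as a draw.
The set rule itself fails in Example~\ref{exa:three}, where $P(s)=\{a,b\}$.
\end{rem}

\subsection{Proof of Exactness}

The main tool is a line of play that the players may leave for known
outcomes.

\begin{defn}
The \emph{step} of player $i$ with \emph{exit} $z\in O$ is the map
$\sigma_{i,z}(x)=x\vee_{i}z$. It \emph{moves} $x$ if $x<_{i}z$. A
\emph{corridor} is a composition of zero or more steps.

A \emph{conflict} on a list $L$ consists of two corridors $g,h$ and
two distinct outcomes $c,d$ such that $g(L)=h(L)=\{c,d\}$ and no $x\in L$
satisfies $g(x)=h(x)=d$.
\end{defn}

Every set $X$ of at least two outcomes is mapped onto a set of exactly
two outcomes by some step. It suffices to take $\sigma_{1,z}$, where
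$z$ is the second best element of $X$ for player $1$.

\begin{lem}
\label{lem:witness}Let $L$ be a list without conflict and let $c\neq d$.
There exists $w(L,c,d)\in L$ that is mapped to $d$ by every corridor
$g$ with $d\in g(L)\subseteq\{c,d\}$.
\end{lem}

\begin{proof}
Let $\mathcal{G}$ be the set of corridors $g$ with $g(L)\subseteq\{c,d\}$.
Enumerate $L$ as $e_{1}>_{1}e_{2}>_{1}\cdots$ and let $L_{k}=\{e_{1},\ldots,e_{k}\}$.
We show by induction that some $w_{k}\in L_{k}$ is mapped to $d$ by
every $g\in\mathcal{G}$ with $d\in g(L_{k})$. Take $w_{1}=e_{1}$.

Let $k>1$ and suppose that neither $w_{k-1}$ nor $e_{k}$ is suitable.
There are then $g,h\in\mathcal{G}$, both taking the value $d$ on $L_{k}$,
with $g(w_{k-1})=c$ and $h(e_{k})=c$. By the choice of $w_{k-1}$, the
corridor $g$ equals $c$ on all of $L_{k-1}$, so $g(e_{k})=d$. The step
$\sigma=\sigma_{1,e_{k}}$ fixes the elements of $L_{k-1}$ and maps the
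rest of $L$ to $e_{k}$. Thus $g\sigma$ and $h\sigma$ both map $L$ onto
$\{c,d\}$. On $L$, the first takes the value $d$ only outside $L_{k-1}$,
and the second only inside $L_{k-1}$. This is a conflict, a contradiction.
\end{proof}

\begin{prop}
\label{prop:exact}If no list of a partial game graph has a conflict,
then the set rule is exact on this graph.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:unfold}, it suffices to show that a state $s$ with
$|P(s)|\geq2$ is not determined. Choose a step $\sigma$ with
$\sigma(P(s))=\{c,d\}$ and $c\neq d$. For an assignment $y$ of the
occurrences in the unfolding of $s$, let $\Psi(y)$ be the image under
$\sigma$ of the value of the root. By Lemma~\ref{lem:unfold}, the image
of $\Psi$ is $\{c,d\}$.

Start from $y$ with $\Psi(y)=d$, and consider one occurrence of an open
state $u$. When all other occurrences are fixed, the subtrees branching
off its path to the root have fixed values. So $\Psi$, as a function
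of this occurrence, is a corridor $g$ with $d\in g(L(u))\subseteq\{c,d\}$.
By Lemma~\ref{lem:witness}, we can give this occurrence the value
$w(L(u),c,d)$ and keep $\Psi=d$.

We do this for each occurrence in turn. At the end, all occurrences of
the same state agree. The scenario $\alpha(u)=w(L(u),c,d)$ therefore
satisfies $\sigma(M_{\alpha}(s))=d$. Symmetrically, the scenario
$\beta(u)=w(L(u),d,c)$ satisfies $\sigma(M_{\beta}(s))=c$. Hence
$M_{\alpha}(s)\neq M_{\beta}(s)$.
\end{proof}

\subsection{Proof of Hardness}

We call a formula $\varphi$ on variables $1,\ldots,m$ \emph{monotone}
if it is a conjunction of nonempty clauses, each either \emph{positive}
(no literal is negated) or \emph{negative} (all are), and both kinds
occur. Deciding whether a monotone formula is satisfiable is
NP-complete~\cite{gold1978}.

\begin{defn}
Let $A,B$ be disjoint subsets of a list $L$. A tuple $x\in L^{m}$ \emph{fits}
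$\varphi$ if each positive clause has a variable $v$ with $x_{v}\in A$
and each negative clause has a variable $v$ with $x_{v}\in B$.

An \emph{encoding} over $L$ consists of such sets $A,B$, elements $a\in A$
and $b\in B$, an outcome $o$, and a polynomial time construction of an
expression $E_{\varphi}(x_{1},\ldots,x_{m})$ for each monotone formula
$\varphi$, such that:
\begin{itemize}
\item $E_{\varphi}(x)=o$ for every $x\in L^{m}$ that does not fit $\varphi$;
\item $E_{\varphi}(x)\neq o$ for every $x\in\{a,b\}^{m}$ that fits $\varphi$;
\item up to the names of the variables at its leaves, $E_{\varphi}$ depends
only on the signs and lengths of the clauses.
\end{itemize}
\end{defn}

\begin{lem}
\label{lem:encoding}If there is an encoding over $L$, then $\Res(\{L\})$
is coNP-hard and the set rule is not exact on some $\{L\}$-graph.
\end{lem}

\begin{proof}
If $x$ fits $\varphi$, making $v$ true exactly when $x_{v}\in A$ satisfies
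$\varphi$. Conversely, a satisfying assignment gives a fitting tuple
in $\{a,b\}^{m}$. The tuple $(a,\ldots,a)$ never fits. Thus the root
of $E_{\varphi}$ is determined if and only if $\varphi$ is unsatisfiable.

Now take a formula with one positive and one negative clause, both of
length one. Its root is determined if the two variables are the same,
and is not if they differ. The two unfoldings are identical, so the set
rule marks neither root.
\end{proof}

We now fix a conflict $g,h,c,d$ on $L$ and build an encoding. The third
condition will be clear from each construction. The first case is the
usual reduction, in which one player computes disjunctions and another
conjunctions.

\begin{lem}
\label{lem:contested}If some corridor $f$ maps $\{c,d\}$ onto a contested
pair, then there is an encoding over $L$.
\end{lem}

\begin{proof}
Since $fg,fh,f(c),f(d)$ is also a conflict, we may assume that $c<_{i}d$
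and $d<_{j}c$ for some players $i,j$. Let $A$ and $B$ be the sets of
elements of $L$ mapped to $d$ by $g$ and by $h$ respectively. They are
nonempty and disjoint. For a clause $K$, let $F_{K}=\bigvee_{v\in K}^{i}g(x_{v})$
if $K$ is positive and $F_{K}=\bigvee_{v\in K}^{i}h(x_{v})$ if $K$ is
negative. Then $E_{\varphi}=\bigvee_{K}^{j}F_{K}$ equals $d$ if $x$
fits $\varphi$, and $c$ otherwise.
\end{proof}

In the next three lemmas, we assume that \emph{no corridor maps $\{c,d\}$
onto a contested pair}. All players then act alike on $\{c,d\}$, and
the missing connective has to be found inside the corridors. One of $c,d$
dominates the other. We call it $q$, and the other one $p$. We define:
\begin{itemize}
\item $N$, the set of outcomes $x$ dominated by $q$ such that some corridor
maps $(p,q)$ to $(x,q)$, so that $p\in N$;
\item $Q=N\cup\{q\}$, and $T$, the set of outcomes that dominate $q$;
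\item $p_{i}$, the outcome immediately below $q$ for $<_{i}$;
\item the corridor $\kappa=\sigma_{n,p_{n}}\circ\cdots\circ\sigma_{1,p_{1}}$.
\end{itemize}

\begin{lem}
\label{lem:block}For each $i$, the set $Q$ is an interval of $<_{i}$
with maximum $q$, and $p_{i}\in N$. Moreover, $\kappa(q)=q$ and $\kappa(x)=p_{n}$
for all $x\notin T\cup\{q\}$.
\end{lem}

\begin{proof}
Let $x\in N$ and $x<_{i}z<_{i}q$. The step $\sigma_{i,z}$ maps $(x,q)$
to $(z,q)$. By assumption this pair is not contested, so $q$ dominates
$z$ and $z\in N$. This proves the first assertion.

No step of $\kappa$ moves $q$. If $x\notin T\cup\{q\}$, there is a first
$i$ with $x\leq_{i}p_{i}$. After step $i$, the current value is $p_{i}$.
Since $q$ dominates all of $p_{1},\ldots,p_{n}$, the following steps
produce $p_{i+1},\ldots,p_{n}$.
\end{proof}

A \emph{test} is a pair $(u,j)$, where $j$ is a player and $u$ is a
corridor with $u(L)\cap T=\emptyset$. It \emph{accepts} $x\in L$ if
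$u(x)\leq_{j}q$, and \emph{rejects} $x$ otherwise.

\begin{lem}
\label{lem:tests}If $d=q$, there are two tests whose sets of accepted
elements are nonempty and disjoint. If $d=p$, there are two tests whose
sets of rejected elements are nonempty and disjoint.
\end{lem}

\begin{proof}
For $f\in\{g,h\}$, let $X_{f}=\{x\in L\mid f(x)=q\}$. These are nonempty
proper subsets of $L$. They are disjoint if $d=q$, and their complements
in $L$ are disjoint if $d=p$. We use two observations:
\begin{itemize}
\item a corridor with no exit equal to $q$ can output $q$ only on the input
$q$, and only if none of its steps moves $q$;
\item a step that does not move $q$ moves no element of $T$, and its exit
is not in $T$.
\end{itemize}

Suppose that $f\in\{g,h\}$ has an exit $q$. Write $f=f_{2}\circ\sigma_{j,q}\circ f_{1}$,
where $f_{2}$ has no exit $q$. As $q\in f(L)$, no step of $f_{2}$ moves
$q$. Hence $f(x)=q$ if and only if $f_{1}(x)\leq_{j}q$. Moreover,
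$f_{2}\circ\sigma_{j,q}$ fixes every element of $T$ while $f(L)=\{p,q\}$,
so $f_{1}(L)\cap T=\emptyset$. Thus $(f_{1},j)$ is a test that accepts
exactly $X_{f}$. If both $g$ and $h$ have an exit $q$, we are done.

Otherwise, by symmetry, suppose that $g$ has no exit $q$. Then $X_{g}=\{q\}$
and no step of $g$ moves $q$. So $g$ fixes every element of $T$, and
$L\cap T=\emptyset$. We also have $h(q)=p$. If $d=q$, this is because
$X_{g}\cap X_{h}=\emptyset$. If $d=p$, it is because $L\setminus X_{h}$
is a nonempty subset of $X_{g}$, and thus equals $\{q\}$. Therefore $h$
outputs $q$ on an input other than $q$. It has an exit $q$, and some
test accepts exactly $X_{h}$.

Write $h=h_{2}\circ\sigma_{j,z}\circ h_{1}$, where $\sigma_{j,z}$ is
the first step of $h$ that moves $q$. No exit of $h_{1}$ is in $T$ and
$L\cap T=\emptyset$, so $(h_{1},j)$ is a test. Let $X$ be the set it
accepts. Since $h_{1}(q)=q$, we have $q\in X$. Every $x\in X$ satisfies
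$h(x)=h_{2}(z)=h(q)=p$, so $X\subseteq L\setminus X_{h}$. If $d=q$,
the sets $X$ and $X_{h}$ are nonempty and disjoint. If $d=p$, then
$X=\{q\}=X_{g}$. In both cases, the tests accepting $X$ and $X_{h}$
are suitable.
\end{proof}

\begin{lem}
\label{lem:uncontested}There is an encoding over $L$.
\end{lem}

\begin{proof}
Let $(u,j)$ and $(u',j')$ be the tests of Lemma~\ref{lem:tests}.
\begin{itemize}
\item First case: $d=p$.
\end{itemize}
Let $A$ and $B$ be the sets rejected by the two tests. For a positive
clause $K$, let
\[
F_{K}=\kappa\Bigl(q\vee_{j}\bigvee\nolimits_{v\in K}^{j}u(x_{v})\Bigr),
\]
and use $(u',j')$ in the same way for a negative clause. If the test
accepts all the $x_{v}$ with $v\in K$, the argument of $\kappa$ is $q$
and $F_{K}=q$. Otherwise, this argument lies outside $T\cup\{q\}$ and
$F_{K}=p_{n}$, by Lemma~\ref{lem:block}. Since $q$ dominates $p_{n}$,
the expression $E_{\varphi}=\bigvee_{K}^{1}F_{K}$ equals $p_{n}$ if
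$x$ fits $\varphi$, and $q$ otherwise.
\begin{itemize}
\item Second case: $d=q$.
\end{itemize}
Let $A$ and $B$ be the sets accepted by the two tests. Exchanging the
tests if necessary, assume $q\notin A$. Choose $a\in A$ and $b\in B$.
We modify the tests twice, without changing $A$ or $B$.

First, replace each step $\sigma_{i,q}$ of $u$ by $\sigma_{i,p_{i}}$.
Because $Q$ is an interval of every order, the relation ``equal, or both
in $Q$'' is preserved by every operation $\vee_{i}$. On any input, the
old and new outputs are thus equal or both in $Q$. So we still have a
test accepting $A$. It can now output $q$ only on the input $q$, which
would then be accepted if it were in $L$. As $q\notin A$, we obtain
$q\notin u(L)$.

Second, replace $u$ by $\sigma_{j,p_{j}}\circ u$ and $u'$ by
$\sigma_{j',p_{j'}}\circ u'$. We still have tests accepting $A$ and $B$,
with $q\notin u(L)$, and accepted elements are now mapped into $Q$. In
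particular $u(a)\in Q$. On the other hand, $u(b)>_{j}q$ and $u(b)\notin T$,
so $u(b)\notin Q$ and $u(b)<_{k}q$ for some player $k$. Since $Q$ is
an interval, $u(b)<_{k}u(a)$. Likewise, $u'(a)<_{k'}u'(b)$ for some
player $k'$.

Let $W_{K}=\bigvee_{v\in K}^{k}u(x_{v})$ for a positive clause and
$W_{K}=\bigvee_{v\in K}^{k'}u'(x_{v})$ for a negative clause. Define
\[
Y=q\vee_{j'}\bigvee\nolimits_{K\text{ negative}}^{j'}W_{K},\qquad
Z=Y\vee_{j}\bigvee\nolimits_{K\text{ positive}}^{j}W_{K},
\]
and $E_{\varphi}=\kappa(Z)$. As $Z\notin T$, we have $E_{\varphi}=q$
if $Z=q$, and $E_{\varphi}=p_{n}$ otherwise. No positive clause has
$W_{K}=q$, so $Z=q$ requires $Y=q$. Consequently, $Z=q$ if and only
if $W_{K}\leq_{j'}q$ for all negative clauses and $W_{K}\leq_{j}q$ for
all positive clauses. Each $W_{K}$ equals one of its arguments, so $Z=q$
implies that $x$ fits $\varphi$. Conversely, let $x\in\{a,b\}^{m}$ fit
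$\varphi$. By the choice of $k$ and $k'$, we have $W_{K}=u(a)$ for positive
clauses and $W_{K}=u'(b)$ for negative clauses, hence $Z=q$. We have
an encoding with $o=p_{n}$.
\end{proof}

\begin{thm}
\label{thm:dichotomy}Fix a profile and a family of lists $\lists$.
\begin{itemize}
\item If no list of $\lists$ has a conflict, the set rule is exact on all
$\lists$-graphs and $\Res(\lists)$ is solvable in linear time.
\item Otherwise, the set rule is not exact on some $\lists$-graph and
$\Res(\lists)$ is coNP-complete, even on graphs where only open states
have several parents.
\end{itemize}
\end{thm}

\begin{proof}
The first case is Proposition~\ref{prop:exact}. In the second,
Lemma~\ref{lem:contested} or Lemma~\ref{lem:uncontested} provides an
encoding, and Lemma~\ref{lem:encoding} applies.
\end{proof}

\begin{rem}
Hardness persists if the players must move in cyclic order, since inserting
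forced moves changes no value.
\end{rem}

\section{Preferences Allowing Exact Resolution\label{sec:preferences}}

We now translate the absence of conflicts into conditions on the preferences.
We consider two settings. In the first, nothing is known about open states.
In the second, they may carry any list.

\subsection{First Setting: No Information on Open States}

Here $\lists=\{O\}$, and the favourites of the players turn out to be
decisive.

\begin{defn}
A profile is \emph{polar} if all players have the same favourite, or
if there are exactly two favourites $t\neq t'$ and:
\begin{itemize}
\item[(P1)] every corridor $g$ with $g(t)=g(t')$ is constant on $O$;
\item[(P2)] there are no outcomes $c\neq d$ such that one corridor maps
$(t,t')$ to $(c,d)$ and another maps it to $(d,c)$.
\end{itemize}
\end{defn}

\begin{lem}
\label{lem:agree}If $O$ has no conflict, then any two corridors with
the same image $\{c,d\}$, where $c\neq d$, agree on every favourite.
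\end{lem}

\begin{proof}
Let $w=w(O,c,d)$ and $w'=w(O,d,c)$. Every corridor with image $\{c,d\}$
maps $w$ to $d$ and $w'$ to $c$. Let $g$ be such a corridor, let $i$
be a player, and put $z=w\vee_{i}w'$. The corridor $g\circ\sigma_{i,z}$
takes the same value at $w$ and $w'$. Its image is thus not all of $\{c,d\}$,
so it is constant. Evaluating it at $t_{i}$ and at $z$ gives $g(t_{i})=g(z)$.
Since $z\in\{w,w'\}$, this value does not depend on $g$.
\end{proof}

\begin{prop}
\label{prop:polar}The list $O$ has no conflict if and only if the profile
is polar.
\end{prop}

\begin{proof}
Suppose that the profile is polar and that $g,h$ have the same image
$\{c,d\}$, with $c\neq d$. If there is a single favourite $t$, neither
corridor has an exit $t$, since it would be constant. Both therefore
fix $t$ and map all other outcomes to the other element of $\{c,d\}$,
so $g=h$. If there are two favourites, both corridors separate them by
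(P1), and in the same way by (P2). In either case, some outcome is mapped
to $d$ by both.

Conversely, suppose that $O$ has no conflict. We show that each way of
failing to be polar contradicts Lemma~\ref{lem:agree}.

\emph{Three distinct favourites.} Name them so that $t_{k}<_{i}t_{j}<_{i}t_{i}$.
Let $z$ be the second best outcome of player $j$, let $g=\sigma_{j,z}$,
and let $h=g\circ\sigma_{i,t_{j}}$. We have $h(t_{i})=z$ and $h(t_{k})=t_{j}$,
so both corridors have image $\{z,t_{j}\}$. But $g(t_{k})=z\neq h(t_{k})$.

\emph{Two favourites, and (P1) fails.} Let $g_{0}$ be a nonconstant corridor
with $g_{0}(t)=g_{0}(t')$ and as few steps as possible. Its first step
$\sigma_{i,z}$ moves $t$ or $t'$, since otherwise it could be deleted.
Say that $t<_{i}z$, so that $t_{i}=t'$. Append a step to $g_{0}$ to obtain
a corridor $g$ with a two-element image $\{c,d\}$, where $g(t)=g(t')=c$.
Choose $x$ with $g(x)=d$. The first step does not merge $x$ with $t$,
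so $x>_{i}z>_{i}t$. The corridor $h=g\circ\sigma_{i,x}$ then satisfies
$h(t)=d$ and $h(t')=c$. It has the same image as $g$ and differs from
$g$ at $t$.

\emph{Two favourites, (P1) holds and (P2) fails.} Let $g$ and $h$ map
$(t,t')$ to $(c,d)$ and $(d,c)$. Choose a step $\sigma$ such that $\sigma g$
takes exactly two values. By (P1), $\sigma(c)\neq\sigma(d)$, so $\sigma h$
is not constant. Choose a step $\sigma'$ such that $\sigma'\sigma h$
takes exactly two values. By (P1) again, $\sigma'\sigma(c)\neq\sigma'\sigma(d)$.
These two outcomes form the image of both $\sigma'\sigma g$ and
$\sigma'\sigma h$, which differ at $t$.
\end{proof}

\begin{thm}
\label{thm:polar}If the profile is polar, the set rule is exact on all
$\{O\}$-graphs. Otherwise, $\Res(\{O\})$ is coNP-complete. Whether a
profile is polar can be decided in time polynomial in $n$ and $|O|$.
\end{thm}

\begin{proof}
The first two assertions follow from Proposition~\ref{prop:polar} and
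Theorem~\ref{thm:dichotomy}. Let the $n|O|$ steps act coordinatewise
on $O^{3}$ and $O^{2}$. Condition (P1) says that no triple $(c,c,d)$
with $c\neq d$ is reachable from a triple $(t,t',x)$. Condition (P2)
concerns the pairs reachable from $(t,t')$. Both are checked by a graph
traversal.
\end{proof}

\begin{cor}
\label{cor:hard}$\Res(\{O\})$ is coNP-complete in each of the following
cases:
\begin{itemize}
\item three players have pairwise distinct favourites;
\item there are players $i,j$ and outcomes $x,y$ with
\[
t_{j}<_{i}x<_{i}y<_{i}t_{i}\qquad\text{and}\qquad t_{i}<_{j}x<_{j}y<_{j}t_{j}.
\]
\end{itemize}
\end{cor}

\begin{proof}
In the first case, the profile is not polar. In the second,
$\sigma_{j,x}\circ\sigma_{i,y}$ maps $(t_{j},t_{i})$ to $(y,x)$ and
$\sigma_{i,x}\circ\sigma_{j,y}$ maps it to $(x,y)$. So either there is
a third favourite or (P2) fails.
\end{proof}

The first case applies whenever each outcome has at most one winner and
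at least three players have a winning outcome. No choice of tie-breaking
evaluation avoids it. The second applies to two players with zero-sum
gains who can both win, if $\ft$ makes both prefer one draw to another,
for example a shorter one. As in~\cite{cs2021}, what is being resolved
is the whole $\maxn$ value, including its $\ft$ component. In the profile
of Example~\ref{exa:three}, this value is just the winner.

\begin{rem}
In a polar profile with two favourites, (P1) and (P2) allow us to choose
every $w(O,c,d)$ in $\{t,t'\}$. The proof of Proposition~\ref{prop:exact}
then shows that two scenarios suffice on $\{O\}$-graphs. A state is determined
if and only if its value is the same when all open states are worth $t$
and when all are worth $t'$. This extends the pessimistic and optimistic
bounds of zero-sum search~\cite{cazenave2010}.
\end{rem}

\subsection{Second Setting: Arbitrary Lists}

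Knowledge of the outcomes still reachable from a state, whose use is
suggested in a remark of~\cite{cs2021}, leads to smaller lists. The relevant
notions come from social choice theory, where clones were introduced
by Tideman~\cite{tideman1987}.

\begin{defn}
A profile is \emph{single-dipped} if there is a linear order $\lhd$ on
$O$ such that, whenever $x\lhd y\lhd z$, no player prefers $y$ to both
$x$ and $z$. It has \emph{no clones} if no set $X$ with $1<|X|<|O|$
is an interval of all the orders $<_{i}$.
\end{defn}

Two-player zero-sum profiles are single-dipped. The monotonicity used
in the next proof is known in the theory of associative
operations~\cite{devillet2019}.

\begin{prop}
\label{prop:dipped}In a single-dipped profile, no list has a conflict.
\end{prop}

\begin{proof}
Every step is nondecreasing for $\lhd$. Indeed, let $x\lhd y$ and suppose
that $\sigma_{i,z}$ moves only $x$, so that $x<_{i}z\leq_{i}y$. Then
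$y\lhd z$ is impossible, since player $i$ would prefer $y$ to both $x$
and $z$. The case where only $y$ is moved is symmetric, and the others
are immediate. Hence all corridors mapping $L$ onto $\{c,d\}$ send the
same element to $d$: the $\lhd$-largest element of $L$ if $c\lhd d$,
and the smallest one otherwise.
\end{proof}

\begin{prop}
\label{prop:converse}If a profile has no clones and no list of size two
has a conflict, then the profile is single-dipped.
\end{prop}

\begin{proof}
Let $d=t_{1}$, let $c$ be the second best outcome of player $1$, and
let $g=\sigma_{1,c}$. This step fixes $d$ and maps everything else to
$c$. Write $x\lhd y$ if some corridor maps $(x,y)$ to $(c,d)$.

Let $x\neq y$. Consider the graph whose edges are the two-element images
of $\{x,y\}$ under corridors, and whose vertices are their endpoints.
It is connected, because a step that keeps two outcomes distinct moves
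at most one of them. Its vertex set is an interval of each $<_{i}$. Indeed,
if a nonvertex $z$ lay between two vertices, some edge would satisfy
$x'<_{i}z<_{i}y'$, and $\sigma_{i,z}$ would produce the edge $\{z,y'\}$.
As there are no clones, every outcome is a vertex. Some edge thus contains
$d$, and $g$ maps it onto $\{c,d\}$. So $x\lhd y$ or $y\lhd x$. Both
cannot hold, since this would be a conflict on $\{x,y\}$.

Let $f$ map $(x,y)$ to $(c,d)$ and let $z$ be a third outcome. Since
$gf(z)\in\{c,d\}$, we have $z\lhd y$ or $x\lhd z$. There is therefore
no cycle $x\lhd y\lhd z\lhd x$, and $\lhd$ is a linear order.

Finally, suppose that $x\lhd y\lhd z$ and that player $i$ prefers $y$
to both $x$ and $z$. If $x<_{i}z$, then $\sigma_{i,z}$ maps $(y,x)$
to $(y,z)$, so $y\lhd x$. If $z<_{i}x$, then $\sigma_{i,x}$ maps $(z,y)$
to $(x,y)$, so $z\lhd y$. Both are contradictions.
\end{proof}

\begin{thm}
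Let $\lists$ be the family of all lists. If the profile is single-dipped,
the set rule is exact on all $\lists$-graphs. If the profile has no clones
and is not single-dipped, $\Res(\lists)$ is coNP-complete.
\end{thm}

\begin{proof}
Combine Propositions~\ref{prop:dipped} and~\ref{prop:converse} with
Theorem~\ref{thm:dichotomy}.
\end{proof}

\section{Search with Exact Resolution\label{sec:search}}

We finally apply these results to search, with $\lists=\{O\}$. We first
put the set rule into $\umaxn$ and $\descn$. We then show that, for
profiles that are not polar, changing the order of exploration does not
remove the difficulty.

\subsection{Algorithms}

Algorithm~\ref{alg:iteration} follows the iterations of~\cite{cs2021},
with two changes. A state is resolved when its set is a singleton, and
a change of set is passed to all parents rather than only along the current
line of play. The heuristic values serve only to choose among unresolved
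children, and this choice plays no role in the proofs. The iteration
is repeated from the root, and the search is interrupted as soon as the
root is marked.

\begin{algorithm}[!ht]
\DontPrintSemicolon\SetAlgoNoEnd
\SetKwFunction{expandstate}{expand}
\SetKwFunction{iteration}{iteration}
\SetKwProg{myproc}{Function}{}{}
\myproc{\expandstate{$s$}}{
  add the edges from $s$ to all $s'\in\act(s)$\;
  \ForEach{child $s'$ not seen before}{
    $P(s')\leftarrow\{\text{outcome of }s'\}$ if $s'$ is terminal, else $O$\;
  }
  compute $P(s)$ by~(\ref{eq:rule})\;
  whenever a set changes, recompute the sets of all its parents\;
}
\BlankLine
\myproc{\iteration{$s$}}{
  $\mathit{fresh}\leftarrow$ ($s$ is open)\;
  \lIf{$\mathit{fresh}$}{\expandstate{$s$}}
  \If{$|P(s)|>1\wedge(\mathit{descent}\vee\lnot\mathit{fresh})$}{
    $s'\leftarrow$ heuristically best child of $s$ with $|P(s')|>1$\;
    \iteration{$s'$}\;
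  }
  update the heuristic values of $s$\;
}
\caption{Iteration with the set rule, called on a state with $|P(s)|>1$.
The flag $\mathit{descent}$ is false for $\umaxn$ and true for $\descn$.
A nonterminal root is initially open, with set $O$.\label{alg:iteration}}
\end{algorithm}

\subsection{Proof of Completeness and Search Time}

\begin{thm}
\label{thm:algo}For any profile and any game with state set $\mathcal{S}$
and nonterminal root $s$, Algorithm~\ref{alg:iteration} marks $s$ within
$|\mathcal{S}|$ iterations. At that point, $s$ and one of its children
both have the set $\{M(s)\}$. Maintaining the sets costs $\mathcal{O}(|O|^{2})$
operations per explored edge over the whole search.

If the profile is polar, or if the game is a tree, then $s$ is marked
at the first expansion after which it is determined.
\end{thm}

\begin{proof}
By~(\ref{eq:rule}), an unmarked expanded state has an unmarked child.
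As the graph is acyclic, each iteration reaches and expands an open state.
Once no open state remains, all sets are singletons. This gives the bound
on iterations, and $M(s)\in P(s)$ by Lemma~\ref{lem:unfold}. If $P(s)$
is a singleton, it is $\{\mu\}$. A child whose set has minimum $\mu$
has its whole set contained in $P(s)$, so that set is $\{\mu\}$ too.

Rule~(\ref{eq:rule}) is monotone for inclusion, so each set only shrinks
and changes fewer than $|O|$ times. Let each expanded state count, for
every outcome, the children whose set contains it and the children whose
set has it as minimum for the player to move. A change in one child is
then processed in $\mathcal{O}(|O|)$ operations, which gives the stated
cost. The last assertion follows from Theorem~\ref{thm:polar} and
Lemma~\ref{lem:unfold}.
\end{proof}

\begin{defn}
A \emph{solver} for a profile is a deterministic algorithm that returns
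$M(s)$ for every game with outcomes in $O$ and root $s$. It initially
sees only $s$. For a state it has seen, it may request the outcome if
the state is terminal, and the player and children otherwise. States
are numbered in order of discovery, so transpositions are recognized.

For a given game, let $H_{k}$ be the partial graph obtained by expanding
all nonterminal states at distance less than $k$ from $s$. The
\emph{horizon size} $\eta$ of the game is the number of states and edges
of the first $H_{k}$ in which $s$ is determined.
\end{defn}

\begin{thm}
Fix a profile. If it is polar, some solver runs in time $\mathcal{O}(\eta)$.
If it is not polar and $\mathrm{P}\neq\mathrm{NP}$, no solver runs in
time bounded by a polynomial in $\eta$.
\end{thm}

\begin{proof}
For a polar profile, expand the states in breadth-first order and maintain
the sets as in Theorem~\ref{thm:algo}. By Theorem~\ref{thm:polar}, the
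root is marked at the latest when the first $H_{k}$ that determines it
has been built.

Suppose now that a solver runs in at most $\pi(\eta)$ steps, where $\pi$
is an increasing polynomial with integer coefficients. We solve $\Res(\{O\})$
in polynomial time, which suffices by Theorem~\ref{thm:polar}. Let $(H,s)$
be an instance with $m$ states and edges in total, all reachable from
$s$. Put $\tau=\pi(3m^{2})$. For a scenario $\alpha$, let $G_{\alpha}$
be the game obtained by attaching to each open state $u$ a new path of
$m+\tau+1$ forced moves ending with the outcome $\alpha(u)$. Its root
has value $M_{\alpha}(s)$.

Simulate the solver for $\tau$ steps on any one of these games. It cannot
reach the end of an added path, so this part of its run is the same for
all $\alpha$. If it halts, its answer equals $M_{\alpha}(s)$ for all
$\alpha$, and $s$ is determined in $H$.

Conversely, suppose that $s$ is determined in $H$. The graph $H_{m}$
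of $G_{\alpha}$ is $H$ with each open state prolonged by at most $m$
forced moves, ending in a new open state. It therefore determines $s$,
and its size is at most $m+2m^{2}\leq3m^{2}$. Thus $\eta\leq3m^{2}$
and the solver halts within $\tau$ steps. The simulation decides whether
$s$ is determined.
\end{proof}

\end{document}
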